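# Quasimonotone approximation of relaxed quasimonotone equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far a relaxed $\mu$-quasimonotone equilibrium bifunction can be from a quasimonotone one when both are convex in the second variable. On a closed convex subset of a Hilbert ball of radius $R$, we prove that the uniform distance is at most $8\sqrt{\mu MR^3}$ if the bifunction is $M$-Lipschitz in each variable. The order $\sqrt\mu$ is already attained in the plane. We obtain a corresponding estimate for every concave modulus of continuity, and its order is optimal from dimension three on. Analogous results hold for single-valued operators on bounded closed convex sets with nonempty interior. The approximation is built by solving the problem on small sets of variable radius.

**Keywords** Equilibrium problems · Relaxed $\mu$-quasimonotonicity · Proper quasimonotonicity · Hyers–Ulam stability

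**Mathematics Subject Classification** 47H05 · 49J40 · 90C33 · 39B82

## 1 Introduction

Minimization problems, variational inequalities and noncooperative games can all be written in the form

$$\text{find } \bar x\in K \text{ such that } f(\bar x,y)\ge 0\quad\text{for all } y\in K, \qquad \mathrm{EP}(f,K)$$

where $K$ is convex and $f:K\times K\to\mathbb R$ vanishes on the diagonal [5]. Much of the existence theory combines convexity of $f(x,\cdot)$, or a weakened form of it, with a generalized monotonicity property of $f$.

For variational inequalities, Aussel and Hadjisavvas [2] showed that quasimonotonicity is enough under very mild continuity. Bai and Hadjisavvas [3] then allowed a quadratic error in its definition. Castellani and Giuli [6] carried this notion over to bifunctions, calling $f$ *relaxed $\mu$-quasimonotone* when

$$f(x,y)>0\quad\Rightarrow\quad f(y,x)\le\mu\|x-y\|^2 .$$

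These papers extend existence theorems to the larger class. Here we ask how much larger the class is: *if $\mu$ is small, is $f$ close to a quasimonotone bifunction, and how close?*

For monotonicity the answer is elementary. If $f(x,y)+f(y,x)\le\mu\|x-y\|^2$ in a Hilbert space, then $f(x,y)+\mu\langle x,y-x\rangle$ is monotone. On a bounded set this correction has size $O(\mu)$, and it keeps convexity in $y$. Quasimonotonicity, however, is not preserved by sums: an operator all of whose translates by constant vectors are quasimonotone must be monotone [1]. One may instead pass to $f(x,y)-\mu\|x-y\|^2$, which is used in [6] to interpret relaxed Minty solutions. This bifunction is quasimonotone, but in general it is no longer convex, or even quasiconvex, in $y$. The problem is to restore quasimonotonicity *while keeping convexity*.

We solve it for uniformly continuous data on a closed convex subset of a Hilbert ball of radius $R$. If $f$ is convex in its second variable and has a concave modulus of continuity $\omega$, the distance is at most

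$$8\,\omega(h),\qquad\text{where } h\,\omega(h)=\mu R^3 .$$

The bound does not depend on the dimension, and for Lipschitz data it has order $\sqrt\mu$. Two examples show that the order is optimal, for Lipschitz data in dimension at least two and for every $\omega$ in dimension at least three. In particular, no correction of size $O(\mu)$ works in general. Without a common modulus of continuity, the distance need not even tend to zero with $\mu$.

Section 2 collects the definitions and the results of [6] that we need. Section 3 introduces the local problems on which the construction rests and proves that they are solvable. Section 4 contains the approximation theorems, the examples and a comparison with the literature.

### 1.1 Notation

Throughout, $\mathbb H\neq\{0\}$ is a real Hilbert space, $B(x,r)$ is a closed ball, $K\subseteq B(0,R)$ is nonempty, closed and convex, and $R,\mu>0$. An *equilibrium bifunction* satisfies $f(x,x)=0$ on $K$. We denote by $\mathcal E(K)$ the class of continuous equilibrium bifunctions which are convex in the second variable. For $C\subseteq K$, the solution set of $\mathrm{EP}(f,C)$ is $S(f,C)$. To an operator $T:K\to\mathbb H$ we associate $f_T(x,y)=\langle T(x),y-x\rangle$. The symbol $\|\cdot\|_\infty$ stands for the supremum norm on $K$ or on $K\times K$.

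## 2 Preliminaries: continuity and generalized monotonicity

### 2.1 Moduli of continuity

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. It is subadditive, and

$$\omega(ct)\le c\,\omega(t)\ \text{ if } c\ge1,\qquad c\,\omega(t)\le\omega(ct)\ \text{ if } 0\le c\le1 .$$

An operator $T$ *has modulus* $\omega$ if $\|T(x)-T(x')\|\le\omega(\|x-x'\|)$ for all $x,x'\in K$. A bifunction $f$ *has modulus* $\omega$ if

$$|f(x,y)-f(x',y')|\le\omega(\|x-x'\|)+\omega(\|y-y'\|),\qquad\forall x,x',y,y'\in K .$$

For $a>0$ the equation $t\,\omega(t)=a$ has a unique positive solution $t$, and we set

$$\omega_*(a)=\omega(t).$$

If $\omega(t)=Mt^\alpha$ with $0<\alpha\le1$, then $\omega_*(a)=(Ma^\alpha)^{1/(1+\alpha)}$.

### 2.2 Generalized monotonicity

Following [6], we call $f$ *properly relaxed $\mu$-quasimonotone* on $C$ if, whenever $x_1,\dots,x_n\in C$ and $\bar x\in\operatorname{conv}\{x_1,\dots,x_n\}$, some index $i$ satisfies $f(x_i,\bar x)\le\mu\|x_i-\bar x\|^2$. Replacing $\mu$ by $0$ in the two relaxed notions gives quasimonotonicity and proper quasimonotonicity. An operator $T$ has one of these properties when $f_T$ does. For operators, proper relaxed $\mu$-quasimonotonicity implies relaxed $\mu$-quasimonotonicity [6, Sect. 2.2].

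Every $f\in\mathcal E(K)$ has the $\mu$-upper sign property [6, Lemma 4]. Theorem 2 and Corollary 1 of [6] therefore specialize as follows.

**Lemma 1** *Let $f\in\mathcal E(K)$ be relaxed $\mu$-quasimonotone and let $C\subseteq K$ be nonempty and convex.*

(a) *If $z\in C$ and $f(x,z)\le\mu\|x-z\|^2$ for all $x\in C$, then $z\in S(f,C)$.*

(b) *If $f$ is not properly relaxed $\mu$-quasimonotone on $C$, then $S(f,C)\neq\emptyset$.*

The next criterion will be used to remove the parameter $\mu$.

**Lemma 2** *Let $C:K\rightrightarrows K$ have convex graph, and let $\xi(z)\in C(z)$ for every $z\in K$. Suppose that two bifunctions $f$ and $g$ satisfy*

$$g(z,z')>0\quad\Rightarrow\quad f(\xi(z),x')>\mu\|\xi(z)-x'\|^2,\quad\forall x'\in C(z'). \tag{1}$$

*If $f$ is relaxed $\mu$-quasimonotone, then $g$ is quasimonotone. If $f$ is properly relaxed $\mu$-quasimonotone, then $g$ is properly quasimonotone.*

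*Proof* If $g(z,z')$ and $g(z',z)$ are both positive, then $f(\xi(z),\xi(z'))$ and $f(\xi(z'),\xi(z))$ both exceed $\mu\|\xi(z)-\xi(z')\|^2$. This proves the first assertion.

For the second, let $\bar z=\sum t_iz_i$ be a convex combination with $g(z_i,\bar z)>0$ for all $i$. The point $\bar x=\sum t_i\xi(z_i)$ belongs to $C(\bar z)$. Hence $f(\xi(z_i),\bar x)>\mu\|\xi(z_i)-\bar x\|^2$ for all $i$, and $f$ is not properly relaxed $\mu$-quasimonotone. □

## 3 The local problems and their consequences

### 3.1 Solvability

**Definition 1** Let $m\ge0$. A point $x\in K$ is *$m$-stationary* for $f$ if $f(x,y)\ge-m\|y-x\|$ for all $y\in K$.

An interior point $x$ of $K$ is $m$-stationary for $f_T$ exactly when $\|T(x)\|\le m$.

We need to solve equilibrium problems on small sets which are not compact. The sets $\{y\in K: f(x,y)\le\mu\|x-y\|^2\}$ are closed but need not be weakly closed, so Corollary 2 of [6] does not apply. The following lemma uses the curvature of balls instead.

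**Lemma 3** *Let $f\in\mathcal E(K)$ be relaxed $\mu$-quasimonotone. Let $D$ be the intersection of a nonempty family of closed balls with radii in $(0,\rho]$, and let $m\ge\frac52\mu\rho$. If $K\cap D$ is nonempty and contains no $m$-stationary point, then $S(f,K\cap D)\ne\emptyset$.*

*Proof* Put $C=K\cap D$ and assume that $S(f,C)=\emptyset$.

*Step 1. There exist $z\in K$ and $s\in(0,\rho/2]$ such that $B(z,s)\subseteq D$ and*

$$f(x,z)\le\tfrac52\mu\rho s,\qquad\forall x\in K\cap B(z,s). \tag{2}$$

By Lemma 1(b), $f$ is properly relaxed $\mu$-quasimonotone on $C$. For every nonempty finite set $A\subseteq C$, the KKM lemma [10] then gives $z_A\in\operatorname{conv}A$ with $f(x,z_A)\le\mu\|x-z_A\|^2$ for all $x\in A$.

Order the finite sets by inclusion. Along a subnet, $z_A$ converges weakly to some $z\in C$, and $\|z_A-z\|$ converges to some $d\ge0$. Consequently $\|z_A-c\|^2\to\|z-c\|^2+d^2$ for every $c\in\mathbb H$. Since $f(x,\cdot)$ is weakly lower semicontinuous,

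$$f(x,z)\le\mu\big(\|x-z\|^2+d^2\big),\qquad\forall x\in C. \tag{3}$$

Lemma 1(a) forces $d>0$. Each ball $B(c,\rho')$ of the family contains all the points $z_A$, so $\|z-c\|^2+d^2\le\rho'^2$. It follows that $d\le\rho$ and $\rho'-\|z-c\|\ge d^2/(2\rho)$. With $s=d^2/(2\rho)\le\rho/2$ we get $B(z,s)\subseteq D$. On $K\cap B(z,s)$, inequality (3) gives $f(x,z)\le\mu(s^2+2\rho s)$, and (2) follows.

*Step 2. The set $S(f,K\cap B(z,s))$ is empty.*

Suppose that it contains $x$. As $x$ is not $m$-stationary, there is $y\in K$ with $f(x,y)<-m\ell$, where $\ell=\|y-x\|>0$. Since $\|y-z\|\le\ell+s$, the point $y'=(sy+\ell z)/(s+\ell)$ lies in $K\cap B(z,s)$. Convexity and (2) yield the contradiction

$$0\le(s+\ell)f(x,y')\le sf(x,y)+\ell f(x,z)<-sm\ell+\ell ms=0 .$$

*Step 3.* We can thus repeat the argument with $B(z,s)$ and $s$ in place of $D$ and $\rho$. Put $s_0=\rho$. By induction we obtain nested balls $B(z_n,s_n)\subseteq D$, $n\ge1$, with $z_n\in K$, $0<s_n\le s_{n-1}/2$ and

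$$f(x,z_n)\le\tfrac52\mu s_{n-1}s_n,\qquad\forall x\in K\cap B(z_n,s_n).$$

The centres converge to some $\bar z\in C$. Since $\bar z\notin S(f,C)$, there is $y\in C$ with $f(\bar z,y)<0$. For large $n$, let $x_n$ be the point of the segment $[z_n,y]$ at distance $s_n$ from $z_n$. From $f(x_n,x_n)=0$ and convexity,

$$0\le\|y-x_n\|f(x_n,z_n)+s_nf(x_n,y).$$

Hence $f(x_n,y)\ge-5\mu Rs_{n-1}$. Letting $n\to\infty$ gives $f(\bar z,y)\ge0$, a contradiction. □

### 3.2 Sets of variable radius

Let $f\in\mathcal E(K)$ be relaxed $\mu$-quasimonotone. Fix $0<h\le R/4$ and put

$$\kappa=\frac h{R^2},\qquad m=\frac{2\mu}{\kappa},\qquad\eta(x)=2h-\kappa\|x\|^2 .$$

Then $\kappa R\le1/4$, and $h\le\eta\le2h$ on $K$. For $z\in K$ define

$$C(z)=\{x\in K:\|x-z\|\le\eta(x)\}.$$

Clearly $z\in C(z)\subseteq B(z,2h)$, and $C$ has convex graph because $\eta$ is concave. Let $\Omega$ be the set of those $z\in K$ for which $C(z)$ contains no $m$-stationary point.

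The idea is to solve $\mathrm{EP}(f,C(z))$ and to attach to $z$ the direction which points from the solution to $z$. The strong concavity of $\eta$ then absorbs the relaxation term.

**Proposition 1** *There are maps $\xi:K\to K$, $\nu:\Omega\to\mathbb H$ and $\lambda:\Omega\to(0,\infty)$, with $\xi(z)\in C(z)$ on $K$ and $\|\nu(z)\|=1$ on $\Omega$, such that $\nu$ is continuous and the following holds. For every $z\in\Omega$, writing $x=\xi(z)$,*

$$f(x,y)\ge\lambda(z)\langle\nu(z)-2\kappa x,\,y-x\rangle,\qquad\forall y\in K, \tag{4}$$

$$\lambda(z)\langle\nu(z),z'-z\rangle\le f(x,x')-\mu\|x-x'\|^2,\qquad\forall z'\in K,\ \forall x'\in C(z'). \tag{5}$$

*Proof* For $z\notin\Omega$ put $\xi(z)=z$. Now let $z\in\Omega$. The inequality $\|x-z\|\le\eta(x)$ holds if and only if, for all unit vectors $e$,

$$\Big\|x+\frac e{2\kappa}\Big\|^2\le2R^2+\frac{\langle e,z\rangle}\kappa+\frac1{4\kappa^2}.$$

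The right-hand side is positive and at most $5/(8\kappa^2)$. So $C(z)$ is the intersection of $K$ with balls of radii at most $\rho=4/(5\kappa)$. Since $m=\frac52\mu\rho$, Lemma 3 provides a point $x=\xi(z)\in S(f,C(z))$.

This point minimizes $f(x,\cdot)$ on $K$ under the convex constraint $\varphi(y):=\|y-z\|-\eta(y)\le0$, and $\varphi(z)<0$. By the Kuhn–Tucker theorem there is $\lambda=\lambda(z)\ge0$ such that $\lambda\varphi(x)=0$ and $x$ minimizes $f(x,\cdot)+\lambda\varphi$ on $K$. We have $\lambda>0$, because $x$ is not $m$-stationary. Therefore

$$z=x+\eta(x)\nu$$

for a unit vector $\nu=\nu(z)$. The function $\varphi$ is differentiable at $x$, with gradient $-(\nu-2\kappa x)$, and (4) follows from the optimality of $x$. Moreover $\|\nu-2\kappa x\|\le3/2$, so (4) shows that $x$ is $\frac32\lambda$-stationary. Thus $\frac32\lambda>m$, and in particular $\lambda\kappa>\mu$.

Given $x'\in C(z')$, write $z'=x'+\eta(x')v$ with $\|v\|\le1$. Since

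$$\eta(x')-\eta(x)=-2\kappa\langle x,x'-x\rangle-\kappa\|x'-x\|^2,$$

we have the identity

$$\langle\nu,z'-z\rangle=\langle\nu-2\kappa x,x'-x\rangle-\kappa\|x'-x\|^2-\eta(x')\big(1-\langle\nu,v\rangle\big).$$

Multiply by $\lambda$ and use (4), $\lambda\kappa>\mu$ and $\eta(x')\ge h$. This gives

$$\lambda\langle\nu,z'-z\rangle+\lambda h\big(1-\langle\nu,v\rangle\big)\le f(x,x')-\mu\|x-x'\|^2, \tag{6}$$

which contains (5).

Finally, let $z,z'\in\Omega$ and take $x'=\xi(z')$, so that $v=\nu(z')$. By relaxed $\mu$-quasimonotonicity we may assume, after exchanging $z$ and $z'$ if necessary, that the right-hand side of (6) is nonpositive. Then

$$\tfrac h2\|\nu(z)-\nu(z')\|^2=h\big(1-\langle\nu(z),\nu(z')\rangle\big)\le\|z-z'\| .$$

Hence $\nu$ is continuous. □

## 4 Approximation results

### 4.1 Upper estimates

**Theorem 1** *Let $f\in\mathcal E(K)$ be relaxed $\mu$-quasimonotone and have modulus $\omega$. Then there exists a quasimonotone $g\in\mathcal E(K)$ such that*

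$$\|f-g\|_\infty\le8\,\omega_*(\mu R^3).$$

*If $f$ is also properly relaxed $\mu$-quasimonotone, then $g$ is also properly quasimonotone.*

*Proof* Define $h$ by $h\,\omega(h)=\mu R^3$ and put $\varepsilon=8\omega(h)$. If $h>R/4$, then $|f|\le\omega(2R)\le\varepsilon$ and we take $g=0$. Otherwise we apply Proposition 1, noting that $2mR=4\omega(h)$.

If $z\in\Omega$, inequality (5) with $x'=z'$ gives

$$\lambda(z)\langle\nu(z),z'-z\rangle\le f(\xi(z),z')\le f(z,z')+2\omega(h),\qquad\forall z'\in K. \tag{7}$$

If $z\in K\setminus\Omega$, then $C(z)$ contains an $m$-stationary point $x$, and so

$$f(z,z')\ge f(x,z')-2\omega(h)\ge-6\omega(h),\qquad\forall z'\in K. \tag{8}$$

By continuity, the bound $f(z,\cdot)\ge-6\omega(h)$ extends to the closure of $K\setminus\Omega$.

We claim that each $z_0\in K$ has a relatively open neighbourhood $U$ and a continuous map $V_U:U\to\mathbb H$ such that

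$$\langle V_U(z),z'-z\rangle\le f(z,z')+\varepsilon,\qquad\forall z\in U,\ \forall z'\in K. \tag{9}$$

If $z_0$ is interior to $\Omega$ relative to $K$, take $U\subseteq\Omega$ and $V_U=\lambda(z_0)\nu$. Otherwise take $V_U=0$. In both cases (9) holds for small $U$, by (7) or (8), the continuity of $\nu$, the uniform continuity of $f$ and the boundedness of $K$.

A locally finite partition of unity now gives a continuous map $V:K\to\mathbb H$ which satisfies (9) on all of $K$. It vanishes outside $\Omega$ and is a nonnegative multiple of $\nu$ at each point of $\Omega$. Set

$$g(z,z')=\max\{\langle V(z),z'-z\rangle,\ f(z,z')-\varepsilon\}.$$

Then $g\in\mathcal E(K)$ and $f-\varepsilon\le g\le f+\varepsilon$.

By Lemma 2 it remains to verify (1). Let $g(z,z')>0$ and $x'\in C(z')$. If $\langle V(z),z'-z\rangle>0$, then $z\in\Omega$ and $\langle\nu(z),z'-z\rangle>0$, so (5) applies. If instead $f(z,z')>\varepsilon$, then

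$$f(\xi(z),x')>\varepsilon-2\omega(2h)\ge4\omega(h)=\frac{4\mu R^3}h\ge16\mu R^2\ge\mu\|\xi(z)-x'\|^2 .\qquad\square$$

Even when $f=f_T$, the bifunction $g$ above need not be affine in the second variable. If $K$ has interior points, the approximation can be carried out within the class of operators.

**Theorem 2** *Assume that $B(0,r)\subseteq K$ with $r>0$. Let $T:K\to\mathbb H$ be relaxed $\mu$-quasimonotone and have modulus $\omega$. Then there exists a continuous quasimonotone operator $Q:K\to\mathbb H$ such that*

$$\|T-Q\|_\infty\le25\,\omega_*(\mu R^3/r).$$

*If $T$ is properly relaxed $\mu$-quasimonotone, then $Q$ is properly quasimonotone.*

*Proof* Define $t$ by $t\,\omega(t)=\mu R^3/r$. If $t\ge R$, the constant operator $Q=T(0)$ suffices. So let $t<R$, which implies $\mu R\le\omega(t)$.

For $0<\theta\le t$ we use Proposition 1 with $f=f_T$ and $h=r\theta/(5R)$, so that $m=10\mu R^3/(r\theta)$. Put $m_0=\inf_K\|T\|$ and distinguish two cases.

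(a) If $m_0\le\frac{25}2\omega(t)$, take $\theta=t$ and $\varepsilon=m+\omega(t)=11\omega(t)$.

(b) If $m_0>\frac{25}2\omega(t)$, choose $\theta<t$ so that $m_0=\frac54m$, and take $\varepsilon=0$.

In both cases $\|T\|_\infty\le\frac54m+\omega(2R)$.

Let $\tau=1-3h/r\in(0,1)$. For $z\in K$, convexity gives $B(\tau z,3h)\subseteq K$. Thus every $x\in C(\tau z)$ is interior to $K$, and it satisfies $\|x-z\|\le2h+3hR/r\le\theta$. If $\|T(z)\|>\varepsilon$, all these points have $\|T(x)\|>m$, whence $\tau z\in\Omega$. We may therefore define

$$Q(z)=\begin{cases}(\|T(z)\|-\varepsilon)\,\nu(\tau z),&\text{if }\|T(z)\|>\varepsilon\\ 0,&\text{otherwise.}\end{cases}$$

This operator is continuous. By (5), implication (1) holds for $g=f_Q$ and the maps $z\mapsto C(\tau z)$ and $z\mapsto\xi(\tau z)$. Lemma 2 gives the monotonicity assertions.

Where $Q$ vanishes, the error is at most $\varepsilon$. Elsewhere put $x=\xi(\tau z)$, $\nu=\nu(\tau z)$ and $\lambda=\lambda(\tau z)$. Since $x$ is interior to $K$, (4) means that $T(x)=\lambda(\nu-2\kappa x)$. Any nonzero vectors $a,b$ satisfy $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Applying this twice, we get

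$$\Big\|\nu-\frac{T(x)}{\|T(x)\|}\Big\|\le\frac{4h}R,\qquad\Big\|\frac{T(z)}{\|T(z)\|}-\frac{T(x)}{\|T(x)\|}\Big\|\le\frac{2\omega(\theta)}{\|T(z)\|}.$$

Moreover $\frac{4h}R\cdot\frac54m=10\mu R$ and $\frac{4h}R\omega(2R)\le\omega(8h)\le2\omega(\theta)$. Hence

$$\|Q(z)-T(z)\|\le\varepsilon+\frac{4h}R\|T(z)\|+2\omega(\theta)\le\varepsilon+10\mu R+4\omega(\theta), \tag{10}$$

and the last expression is at most $25\omega(t)$. □

Choosing a linear modulus, we obtain the following estimates.

**Corollary 1** *If the bifunction in Theorem 1 is $M$-Lipschitz in each variable, then $\|f-g\|_\infty\le8\sqrt{\mu MR^3}$. If the operator in Theorem 2 is $L$-Lipschitz, then $\|T-Q\|_\infty\le25\sqrt{\mu LR^3/r}$.*

*Remark 1* For Lipschitz operators, the square root is caused by the points where $T$ is small. Indeed, for fixed $L$ and $m_0>0$ and all sufficiently small $\mu$, case (b) occurs. Then (10) gives the linear estimate

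$$\|T-Q\|_\infty\le10\mu R+\frac{50\mu LR^3}{rm_0}.$$

### 4.2 Lower estimates

Let $\Delta(f)$ be the infimum of $\|f-g\|_\infty$ over all quasimonotone equilibrium bifunctions $g$ which are convex in the second variable, continuous or not. Every quasimonotone operator $Q$ satisfies

$$\|T-Q\|_\infty\ge\frac{\Delta(f_T)}{2R}.$$

A lower bound for $\Delta(f_T)$ therefore tests both theorems.

**Lemma 4** *Let $a>0$ and $q_1,q_2\in K$. Suppose that for $i=1,2$ there are a finite set $P_i\subseteq K$ and a point $y_i\in K$ such that*

(a) *$f(p,q_i)\ge a$ for all $p\in P_i$, and $f(q_i,y_i)\le-a$;*

(b) *$q_i$ is a convex combination of the points of $P_i\cup\{q_{3-i},y_i\}$ in which $y_i$ has positive weight.*

*Then $\Delta(f)\ge a$.*

*Proof* Suppose that some admissible $g$ satisfies $\|f-g\|_\infty<a$. Then $g(q_i,y_i)<0$. For $p\in P_i$ we have $g(p,q_i)>0$, and hence $g(q_i,p)\le0$. Quasimonotonicity also gives $g(q_i,q_{3-i})\le0$ for at least one $i$. For this index, (b) and convexity imply $g(q_i,q_i)<0$, which is impossible. □

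In the examples below, $T$ is small at $q_1$ and $q_2$, and quasimonotonicity fails only slightly between these two points. The points of $P_i$ prevent any small perturbation from repairing the failure.

*Example 1* Let $K=B(0,5)\subseteq\mathbb R^2$ and $0<\delta\le1$, and write $x=(s,t)$. Put $Z_\pm=\{x\in K:\pm s>2\}$, and let $W_\pm$ be the open discs of radius $\delta/4$ centred at $(\pm1,0)$. Set $Z=Z_+\cup Z_-$ and $W=W_+\cup W_-$. For $x\in Z$ let

$$k(x)=\max\Big\{\delta,\frac{t-2\delta}{|s|-2}\Big\},$$

and define

$$T(x)=\begin{cases}(|s|-2)^2\,(\pm k(x),-1),&\text{if }x\in Z_\pm\\ \big(\delta/4-\|x-(\pm1,0)\|\big)\,(\mp3\delta,1),&\text{if }x\in W_\pm\\ 0,&\text{otherwise.}\end{cases}$$

Since $(|s|-2)^2k(x)=(|s|-2)\max\{\delta(|s|-2),t-2\delta\}$, both $T$ and $f_T$ are Lipschitz with constants independent of $\delta$. The construction is symmetric under $s\mapsto-s$.

Take $q_1=(1,0)$, $P_1=\{(3,3\delta)\}$ and $y_1=(1,-1)$, together with their mirror images. We have $f_T((3,3\delta),q_1)=\delta$ and $f_T(q_1,y_1)=-\delta/4$. The midpoint of $(3,3\delta)$ and $q_2$ is $(1,3\delta/2)$. Lemma 4 thus yields $\Delta(f_T)\ge\delta/4$.

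We now show that $T$ is properly relaxed $2\delta^2$-quasimonotone. Write $x\to x'$ when $f_T(x,x')>0$, and put $\ell(x)=t-2\delta-3\delta(s-2)$. On $W_+$ we have $\ell>0$, and for $x\in W_+$ the relation $x\to x'$ means $\ell(x')>\ell(x)$. For $x\in Z_+$ it means $t'<t+k(x)(s'-s)$, which implies

$$t'<2\delta+k(x)(s'-2). \tag{11}$$

We record three consequences.

(i) No cycle of arrows lies within $W_+$, within $W_-$ or within $Z$. This is clear for $W_\pm$. If $x\to x'$ in $Z$, then $t'<t+k(x)(|s'|-|s|)$, so the pair $(k,\ t-k|s|)$ strictly decreases in the lexicographic order.

(ii) If $x\in Z_+$, $x'\in W$ and $x\to x'$, then $x'\in W_+$ and $k(x)<3\delta$. Indeed, (11) gives $t'<\delta s'$, which excludes $W_-$. If $k(x)\ge3\delta$, it would also give $\ell(x')<0$.

(iii) If $x'\in W_+$, $x\in Z_+$ and $x'\to x$, then $\ell(x)>0$, so $k(x)>3\delta$.

Suppose that $\bar x=(\bar s,\bar t)\in\operatorname{conv}\{x_1,\dots,x_n\}$ and $f_T(x_i,\bar x)>2\delta^2\|x_i-\bar x\|^2$ for all $i$. By Carathéodory's theorem we may take $n\le3$. Each $x_i$ lies in $Z\cup W$ and has an arrow to some other $x_j$.

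Assume first that both $W_+$ and $W_-$ contain one of the points. By symmetry let $\bar s\ge0$. For the point $(s,t)\in W_-$ put $\sigma=\bar s-s>3/4$. Then $\frac\delta4(3\delta\sigma+\bar t-t)>2\delta^2\sigma^2$, so $\bar t-t>\delta\sigma(8\sigma-3)>9\delta/4$. Hence $\bar t>2\delta$, a conclusion which is unaffected by the symmetry. There must then be a third point $x$ in $Z$, say in $Z_+$. It has an arrow into $W$, so $k(x)<3\delta$ by (ii). Now (11) with $x'=\bar x$ gives $\bar s>2$ and $\ell(\bar x)<0$. This contradicts the arrow from $W_+$ to $\bar x$.

In the remaining case we may assume that no point lies in $W_-$. The points contain a cycle, which by (i) includes an arrow $x\to w$ with $x\in Z$ and $w\in W_+$. By (ii) and its mirror image, $x\in Z_+$ and $k(x)<3\delta$. By (iii), the predecessor $x'$ of $x$ lies in $Z$, so the cycle is $w\to x'\to x\to w$.

If $x'\in Z_-$, the mirror image of (11) puts $x$ below the line $t=-2\delta$. Then $x\to w$ puts $w$ below that line too, which is false. Thus $x'\in Z_+$, and $k(x')>3\delta>k(x)$ by (iii). Applying (11) to the arrows $x\to\bar x$ and $x'\to\bar x$, we obtain $\ell(\bar x)<0$. This contradicts $w\to\bar x$.

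*Example 2* Let $K=B(0,20)\subseteq\mathbb R^3$, let $\omega$ be any modulus, and let $0<\delta\le1$. Consider the following points $q_i$ and vectors $v_i$. The last six columns list $a_{ij}=\langle v_i,q_j-q_i\rangle$.

| $i$ | $q_i$ | $v_i$ | $a_{i1}$ | $a_{i2}$ | $a_{i3}$ | $a_{i4}$ | $a_{i5}$ | $a_{i6}$ |
|---|---|---|---|---|---|---|---|---|
| 1 | $(1,0,0)$ | $(-2\delta,0,1)$ | $0$ | $4\delta$ | $-\delta$ | $-13\delta$ | $11\delta$ | $-\delta$ |
| 2 | $(-1,0,0)$ | $(2\delta,0,1)$ | $4\delta$ | $0$ | $11\delta$ | $-\delta$ | $-\delta$ | $-13\delta$ |
| 3 | $(3,1,3\delta)$ | $(1,-3,0)$ | $1$ | $-1$ | $0$ | $15$ | $9$ | $-51$ |
| 4 | $(3,-4,-9\delta)$ | $(-3,-1,0)$ | $2$ | $8$ | $-5$ | $0$ | $18$ | $-2$ |
| 5 | $(-3,-4,3\delta)$ | $(-4,3,0)$ | $-4$ | $4$ | $-9$ | $-24$ | $0$ | $60$ |
| 6 | $(-3,16,-9\delta)$ | $(9,1,0)$ | $20$ | $2$ | $39$ | $34$ | $-20$ | $0$ |

Put $\rho=\delta/20$ and

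$$T(x)=\frac1{20}\sum_{i=1}^6\omega\big(\max\{\rho-\|x-q_i\|,0\}\big)\,v_i .$$

The balls $B(q_i,\rho)$ are disjoint and $\|v_i\|\le10$. By subadditivity, $T$ has modulus $\omega$. Since $\|T\|_\infty\le\omega(\rho)/2$ and $K$ has diameter $40$, the bifunction $f_T$ has modulus $60\omega$.

For $x\in B(q_i,\rho)$ and $y\in B(q_j,\rho)$ we have $|\langle v_i,y-x\rangle-a_{ij}|\le\delta$. The table shows that $\min\{a_{ij},a_{ji}\}\le-\delta$ for every pair of distinct indices other than $\{1,2\}$. Within a single ball, $T$ has constant direction. Hence $f_T(x,y)$ and $f_T(y,x)$ can both be positive only if one point lies in $B(q_1,\rho)$ and the other in $B(q_2,\rho)$. In that case both values are at most

$$5\delta\cdot\frac{\omega(\rho)}{20}=5\rho\,\omega(\rho)\le2\rho\,\omega(\rho)\|x-y\|^2 .$$

Thus $T$ is relaxed $\mu$-quasimonotone with $\mu=2\rho\,\omega(\rho)$.

Take $P_1=\{q_3,q_4\}$, $P_2=\{q_5,q_6\}$ and $y_i=q_i-(0,0,1)$. Condition (a) of Lemma 4 holds with $a=\omega(\rho)/20$. Condition (b) follows from

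$$\frac{4q_3+q_4+5q_2}{10}=\Big(1,0,\frac{3\delta}{10}\Big),\qquad\frac{4q_5+q_6+5q_1}{10}=\Big(-1,0,\frac{3\delta}{10}\Big).$$

Since $\omega_*(\mu)\le\omega(2\rho)\le2\omega(\rho)$, we conclude that $\Delta(f_T)\ge\omega_*(\mu)/40$.

Both examples extend to balls in any Hilbert space of larger dimension, by composing $T$ with the orthogonal projection onto $\mathbb R^2$ or $\mathbb R^3$. The projection does not increase distances, so it preserves the modulus of $T$ and the relaxed properties. Lemma 4 applies to the same points. We have proved the following result.

**Theorem 3**

(a) *Let $\dim\mathbb H\ge2$, $K=B(0,5)$ and $0<\mu\le2$. There is a properly relaxed $\mu$-quasimonotone operator $T$ such that $T$ and $f_T$ are Lipschitz with an absolute constant and $\Delta(f_T)\ge\sqrt{\mu/32}$.*

(b) *Let $\dim\mathbb H\ge3$, $K=B(0,20)$, and let $\omega$ be any modulus. For every sufficiently small $\mu$ there is a relaxed $\mu$-quasimonotone operator $T$ with modulus $\omega$ such that $f_T$ has modulus $60\omega$ and $\Delta(f_T)\ge\omega_*(\mu)/40$.*

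For $c\ge1$ we have $\omega_*(ca)\le c\,\omega_*(a)$ and $(c\omega)_*\le c\,\omega_*$. On these balls, Theorem 3 therefore matches Theorems 1 and 2 up to absolute constants.

*Remark 2* The common modulus cannot be dispensed with. In Example 2, the operator $T/\omega(\rho)$ is continuous, bounded by $1/2$ and relaxed $2\rho$-quasimonotone. However small $\rho$ is, its distance from every quasimonotone operator is at least $1/800$.

We close by relating these results to earlier work. The question is in the spirit of the theorem of Hyers and Ulam on approximately convex functions [9]. Counterparts are known for quasiconvex functions [12] and for monotone functions of one real variable [7]. We know of no earlier estimate of the distance from a relaxed quasimonotone operator or bifunction to the quasimonotone ones. Quadratic corrections are classical for weakly monotone problems [11], and Bigi and Passacantando [4] study them systematically under parametric convexity and monotonicity assumptions. Theorem 3 shows that no correction of size $O(\mu)$ can replace our construction.

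Lemma 1 is taken from [6], and its part (b) goes back to the argument of [2]. Solvability of variational inequalities on small balls was studied by Ricceri [13], for $C^{1,1}$ operators under a weak lower semicontinuity assumption. Lemma 3 needs neither differentiability nor weak continuity in the first variable. Balancing the curvature of a set against a defect of convexity is an idea familiar from Vial [14]. For minimization problems, solving on a ball around a given point is the ball-proximal step of [8]. Here the radius depends concavely on the unknown, which is what produces inequality (5).

Our proofs rely on the Hilbert structure, and we do not know to which Banach spaces the estimates extend. We also leave open whether the dependence on $R/r$ in Theorem 2 is necessary.
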